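# The Number of Edge Swaps Needed to Justify PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Wąs and Skibski characterized PageRank by six axioms. We ask how far one of them, Edge Swap, can be cut down. We grant the other five axioms on all graphs, fix a decay factor in $(0,1)$, and count the instances of Edge Swap needed to force PageRank on a given graph. One instance per edge of a feedback arc set, plus one more, always suffices. Our main result is that this is optimal up to a constant factor for almost all simple directed graphs with $n$ nodes and out-degree $d$, where $d$ lies between a large constant and $n/2$. Take such a graph, with $m$ edges and positive node weights, and any $m/8000$ instances, stated on arbitrary graphs. We construct measures that satisfy these instances and the five axioms, are linear in the weights, and rank some 85% of the nodes in any prescribed order. The construction also shows that the characterization survives restricting Edge Swap to a set of out-degrees if and only if every positive integer divides a member of that set.

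## 1 Introduction

Axioms are meant to give reasons for using a centrality measure. For PageRank (Page et al., 1999), such reasons were supplied by Wąs and Skibski (2020), who proved that it is the only measure satisfying Node Deletion, Edge Deletion, Edge Multiplication, Edge Swap, Node Redirect and Baseline. They also proved that none of the six can be dropped.

An axiom that cannot be dropped may still be needed only in a small part. This question is most pressing for Edge Swap, which says that two equally central nodes of equal out-degree may exchange the ends of two edges. It is the only axiom whose premise refers to the centralities, and it is the source of the recursive nature of PageRank. Suppose that an analyst accepts the other five axioms but examines Edge Swap case by case. How many cases must she accept before she is committed to PageRank on her network?

The proof of Wąs and Skibski spends a swap on every edge. We show that it is enough to spend one on every edge of a feedback arc set, and one more. In particular, a single swap settles any acyclic network. A single swap also shows, in any network, that all centralities are at least their PageRank values minus a prescribed $\varepsilon>0$.

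Our main theorem is a matching lower bound. For almost all out-regular graphs in a wide range of densities, a number of swaps proportional to the number of edges is needed to obtain *any* upper bound on the centrality of a typical node. The same number is needed to obtain the ranking. The swaps may concern auxiliary graphs of any size, and we place no restriction on the reasoning that combines them.

The proof constructs measures that recognize a damaged copy of the network inside any other graph and give it extra weight. The same measures show that the bound persists for a broad class of alternatives to Edge Swap. They also show that the characterization fails if Edge Swap is assumed only for bounded out-degrees, or only on planar graphs.

Sections 2 and 3 cover related work and notation. Section 4 states the two bounds, and Section 5 proves the lower one. Section 6 treats stronger and weaker versions of Edge Swap, and Section 7 discusses the scope of the results. Appendix A proves the upper bound, and Appendix B contains the estimates for random graphs.

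## 2 Related work

### 2.1 Axiomatizations of PageRank

Palacios-Huerta and Volij (2004) and Altman and Tennenholtz (2005) axiomatized relatives of PageRank without decay. Wąs and Skibski (2018, 2020) treated PageRank itself. Edge Swap appears in Wąs et al. (2019), where it separates PageRank from Random Walk Decay centrality, and Kucharczuk et al. (2022) adapted it to edge centralities. Wąs and Skibski (2021) gave another system, based on combining nodes.

The closest result to ours is the independence theorem of Wąs and Skibski (2020, Theorem 11), which shows that some instance of Edge Swap is needed. We know of no earlier lower bound that grows with the graph.

### 2.2 Justifications from axioms

Cailloux and Endriss (2016) and Boixel and Endriss (2020) justify the outcome of an election by a list of axiom instances that force it. We borrow this notion. Peters et al. (2020) proved that Borda outcomes with $k$ alternatives have explanations with $O(k^2)$ steps, and that this is tight. In our setting five axioms are free, so a justification may use infinitely many of their instances.

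Several of our tools are standard elsewhere. Redirecting is the state amalgamation of symbolic dynamics, and the unfolding in Appendix A adapts higher block presentations (Lind and Marcus, 1995). The formula obtained there is that of the functional rankings of Baeza-Yates et al. (2006). Comparing states by coupling their transitions is familiar from probabilistic simulation (Jonsson and Larsen, 1991). Our rigidity condition is a form of the robust asymmetry of random graphs (Kim et al., 2002).

## 3 Preliminaries

A *graph* is a finite directed multigraph. Loops are allowed and count as cycles. Node weights $b$ are non-negative reals, and $b(A)$ is the total weight of a set $A$. A node is a *successor* of $u$ if a walk of positive length leads to it from $u$, and a *direct successor* if an edge does. Predecessors are defined symmetrically. By $\mathrm{fas}(G)$ we denote the least number of edges whose removal makes $G$ acyclic.

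For a graph $H$, the *transition probability* $P_H(x,y)$ is the fraction of the outgoing edges of $x$ that end in $y$. It is zero if $x$ is a sink. A *centrality measure* $F$ assigns a non-negative real $F_x(H,b)$ to each node of each weighted graph. PageRank with decay factor $a\in[0,1)$ is the row vector
$$PR^a(H,b)=\sum_{t\ge0}a^t\,bP_H^t .$$

Two distinct nodes are *out-twins* if their outgoing edges have the same multiset of ends. To *redirect* $u$ into $w$, we delete $u$ with its outgoing edges, move the ends of its other incoming edges to $w$, and add $b(u)$ to $b(w)$. The six axioms are as follows.

- **Node Deletion.** Deleting an isolated node preserves all other centralities.
- **Edge Deletion.** Deleting an edge $(u,w)$ preserves the centrality of every node that is not a successor of $u$.
- **Edge Multiplication.** Replacing each outgoing edge of a node by $k\ge1$ copies preserves all centralities.
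- **Edge Swap.** If $u$ and $w$ have equal centralities and equal out-degrees, then replacing edges $(u,u'),(w,w')$ by $(u,w'),(w,u')$ preserves all centralities.
- **Node Redirect.** Redirecting $u$ into an out-twin $w$ gives $w$ the sum of their centralities and preserves all others.
- **Baseline.** An isolated node $v$ has centrality $b(v)$.

We use two results of Wąs and Skibski (2020). Their Theorem 1 states that a measure satisfies the six axioms if and only if it equals $PR^a$ for some $a\in[0,1)$. Their Lemma 2, *Locality*, states that under Node Deletion and Edge Deletion, adding a disjoint graph preserves the centralities of the original nodes.

## 4 Bounds for Edge Swap

Fix $a\in(0,1)$. A measure is *admissible* if it satisfies the five axioms other than Edge Swap on all graphs, and gives $v$ centrality $a$ in the graph $u\to v$ with $b(u)=1$ and $b(v)=0$. The last condition only selects the decay factor. A measure is *linear* if $F(H,b)$ is linear in $b$ for every $H$.

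A *swap* consists of a weighted graph and two of its edges whose starts have equal out-degrees. A measure *obeys* the swap if it satisfies Edge Swap for this graph, these weights and these edges. A set of swaps *justifies* a statement if the statement holds for every admissible measure that obeys them all. Let $\sigma(G,b)$ be the least number of swaps that justify $F(G,b)=PR^a(G,b)$.

Let $\mathcal G(n,d)$ be the set of graphs on $n$ given nodes that have no loops or parallel edges and have all out-degrees equal to $d$. Each has $m=dn$ edges. "Almost every" means all but a fraction that tends to zero as $n\to\infty$, uniformly in $d$. Our main result is the following.

**Theorem 1.** *There is a constant $d_0$ such that, for $d_0\le d\le n/2$, almost every $G\in\mathcal G(n,d)$ has a strongly connected component $K$ with at least $0.95n$ nodes and the following property. Let $a\in(0,1)$, let $b$ be positive weights, and let $\mathcal S$ be any set of at most $m/8000$ swaps. Then:*

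1. *for every $M$, some admissible measure that obeys $\mathcal S$ has $F_v(G,b)>M$ for all $v\in K$;*
2. *there is a set $U$ of at least $0.85n$ nodes such that every strict order on $U$ is induced by $F(G,b)$ for some admissible measure that obeys $\mathcal S$.*

*These measures can be chosen to be linear and equal to $PR^a$ on all acyclic graphs.*

The upper bound holds for all graphs.

**Theorem 2.** *For every $a\in(0,1)$ and every weighted graph, $\sigma(G,b)\le\mathrm{fas}(G)+1$. Moreover, for every $\varepsilon>0$ a single swap justifies that $F_v(G,b)\ge PR^a_v(G,b)-\varepsilon$ for all $v$.*

A loopless graph has $\mathrm{fas}(G)\le m/2$: order the nodes and remove either all forward edges or all backward edges. Hence the graphs of Theorem 1 satisfy
$$m/8000<\sigma(G,b)\le m/2+1 .$$

A large feedback arc set does not by itself imply a lower bound, because the free axioms can make one swap do the work of many.

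**Example 1.** Let $G$ have one edge $(u,v)$ for every ordered pair of its $n$ nodes, including loops. Then $\mathrm{fas}(G)>n^2/2$. All nodes are out-twins, so Node Redirect and Edge Multiplication reduce $G$ to one node with one loop. By Theorem 2, two swaps determine the sum of all centralities.

Now move the weight of each node $v$ to a new out-twin without incoming edges. This twin has centrality $b(v)$ by Edge Deletion and Baseline. After all the new nodes are merged, the original nodes are symmetric. Admissible measures respect isomorphisms (see Appendix A), so $F_v(G,b)-b(v)$ does not depend on $v$. Thus $\sigma(G,b)\le2$.

## 5 Proof of the main theorem

The proof has three parts.

- We define *copies* of a part of $G$ inside an arbitrary graph. Their nodes are labelled by nodes of $G$, and we show that overlapping copies agree on the labels (Lemma 4).
- We put extra weight on copies in a way that respects the five free axioms (Lemmas 5–7).
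- Since labels are unambiguous, a swap can be charged to at most four edges of $G$, however many copies it touches (Lemma 8). A part of $G$ that avoids all charged edges then gives the required measures.

Let $G=(V,E)$ and $p=P_G$. We call $G$ *rigid* if it has no sinks and satisfies two conditions.

- **(R1)** For all $u\ne w$, we have $\sum_v\min\{p(u,v),p(w,v)\}<0.7$.
- **(R2)** If $I\subseteq V$ and $\theta:I\to V$ is an injection with $\sum_{v\in I}\min\{p(u,v),p(\theta u,\theta v)\}\ge0.8$ for every $u\in I$, then $\theta$ is the identity on $I$.

A *core* $C$ consists of a non-empty set $U\subseteq V$ and a set of *arcs* $(u,v)\in U\times U$ with $p(u,v)>0$. We require that the arcs leaving any $u\in U$ have total probability at least $0.9$. We put $p_C(u,v)=p(u,v)$ on arcs and $p_C(u,v)=0$ elsewhere. A core is *connected* if its arcs make $U$ strongly connected.

The facts that we need about random graphs are proved in Appendix B.

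**Lemma 3** (Random Graphs). *There is $d_0$ such that, for $d_0\le d\le n/2$, almost every $G\in\mathcal G(n,d)$ has these properties:*

*(a) $G$ is rigid;*

*(b) $G$ has a strongly connected component $K$ with $|K|\ge0.95n$ that no edge leaves;*

*(c) for every $D\subseteq V\times V$ with $|D|\le m/2000$, some connected core with at least $0.85n$ nodes has no arc in $D$.*

From now on, $G$ is rigid. Repeatedly splitting nodes into out-twins turns a node of $G$ into many nodes, which need not remain out-twins. However, random surfers started at two of them can be made to meet. The next definition records this property.

Let $C$ be a core with node set $U$. Let $A$ be a non-empty set of nodes of a graph $H$, with a labelling $\ell:A\to U$. A pair $(x,y)\in A\times A$ is *matched* if $\ell x=\ell y$. We call $(A,\ell)$ a *$C$-copy* if the matched pairs can be given non-negative integer *ranks* $\rho(x,y)$, equal to zero exactly when $x=y$, so that the following holds. For each matched pair $(x,y)$, with label $u$, there is a non-negative function $\mu$ on matched pairs, its *coupling*, such that:

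- **(C1)** the two marginals of $\mu$ are at most $P_H(x,\cdot)$ and $P_H(y,\cdot)$, respectively;
- **(C2)** for every $v\in U$, the pairs with label $v$ have total mass $p_C(u,v)$;
- **(C3)** every pair in the support of $\mu$ has rank at most $\max\{\rho(x,y)-1,0\}$.

Every coupling has mass at least $0.9$. For $x=y$ it lies on the diagonal, so it is a vector $\alpha_x\le P_H(x,\cdot)$, supported on $A$, that gives mass $p_C(\ell x,v)$ to each label $v$.

A *link* of the copy is a pair $(x,y)\in A\times A$ such that $(\ell x,\ell y)$ is an arc of $C$. Being a copy depends only on the probabilities of the links, and it is preserved when they increase. The simplest $C$-copy is $U$ in $G$ with the identity labelling.

**Lemma 4** (Agreement). *If $(A,\ell)$ and $(B,\ell')$ are copies in the same graph $H$, possibly of different cores, then $\ell=\ell'$ on $A\cap B$.*

*Proof.* Write $P=P_H$. Let $\alpha_x$ and $\alpha'_x$ be the vectors defined above for $A$ and $B$.

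We first show that if $x,y\in A\cap B$ and $\ell x=\ell y$, then $\ell'x=\ell'y$. We use induction on the rank of $(x,y)$ in $A$, the case of rank zero being trivial. Let $\mu$ be the coupling of $(x,y)$ in $A$. On its support define
$$\nu(x',y')=\mu(x',y')\cdot\frac{\alpha'_x(x')}{P(x,x')}\cdot\frac{\alpha'_y(y')}{P(y,y')} .$$
Both fractions lie in $[0,1]$. By (C1), the first removes mass at most $\sum_{x'}(P(x,x')-\alpha'_x(x'))\le0.1$, and the same holds for the second. So $\nu$ has mass at least $0.7$, and its marginals are at most $\alpha'_x$ and $\alpha'_y$.

A pair in the support of $\nu$ has both nodes in $A\cap B$, is matched in $A$, and has smaller rank. By induction, its nodes have a common label under $\ell'$. The pairs for which this label is $v$ have $\nu$-mass at most $\min\{p(\ell'x,v),p(\ell'y,v)\}$. Summing over $v$ and using (R1) gives $\ell'x=\ell'y$.

The same argument applies with the two copies exchanged. Hence $\ell'=\theta\circ\ell$ on $A\cap B$ for an injection $\theta$ defined on $I=\ell(A\cap B)$. Let $x\in A\cap B$ and $u=\ell x$. The vector $\min\{\alpha_x,\alpha'_x\}$ has mass at least $0.8$ and is supported on $A\cap B$. It gives mass at most $\min\{p(u,v),p(\theta u,\theta v)\}$ to the nodes with $\ell$-label $v$. By (R2), $\theta$ is the identity. ∎

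Thus every node that lies in some copy in $H$ has a well-defined *label in $H$*, and a $C$-copy is determined by its set of nodes.

Next, we show that copies survive redirecting in both directions. Let $\bar H$ arise from $H$ by redirecting a node into an out-twin. Let $\varphi$ map both twins to the surviving one and fix the other nodes. Then, for all $x$ and $z$,
$$P_{\bar H}(\varphi x,z)=\sum_{y\in\varphi^{-1}(z)}P_H(x,y).\tag{1}$$

**Lemma 5** (Redirect). *Preimages and images of $C$-copies under $\varphi$ are $C$-copies, with the inherited labels.*

*Proof.* Let $\bar A$ be a $C$-copy in $\bar H$ with ranks $\bar\rho$. On $\varphi^{-1}(\bar A)$, put $\rho(x,y)=\bar\rho(\varphi x,\varphi y)+1$ for matched $x\ne y$. If $\varphi x=\varphi y$, then $x$ and $y$ have the same row of $P_H$. By (1), this row gives enough mass to each label, so a diagonal coupling exists. Otherwise, take the coupling $\bar\mu$ of $(\varphi x,\varphi y)$ and put
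$$\mu(x',y')=\bar\mu(\varphi x',\varphi y')\cdot\frac{P_H(x,x')}{P_{\bar H}(\varphi x,\varphi x')}\cdot\frac{P_H(y,y')}{P_{\bar H}(\varphi y,\varphi y')},$$
read as zero where $\bar\mu$ vanishes. Conditions (C1) and (C2) follow from (1). Pairs in the support have rank at most $\bar\rho(\varphi x,\varphi y)=\rho(x,y)-1$, which is (C3).

Now let $A$ be a $C$-copy in $H$. If both twins $x,y$ lie in $A$, then $\alpha_x$ and $\alpha_y$ are bounded by the same row. So $\min\{\alpha_x,\alpha_y\}$ has mass at least $0.8$, and (R1) gives $\ell x=\ell y$. Hence $\varphi(A)$ inherits a labelling.

For each matched pair of $\varphi(A)$, choose a preimage pair in $A$ of least rank. Give the pair that rank and the image of that coupling. The rank is zero exactly on the diagonal. Condition (C1) follows from (1), and (C2) is unchanged. Condition (C3) holds because $\varphi$ does not increase ranks. ∎

Now fix a connected core $C$ with node set $U$. On a $C$-copy $A$, consider the Markov chain that moves from $x$ along a link $(x,y)$ with probability proportional to $P_H(x,y)$.

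**Lemma 6** (Stationary Distribution). *This chain has a unique stationary distribution $\pi_A$. If $\pi_A(z)>0$ and $B\supseteq A$ is a $C$-copy, then $z$ is a successor of every node of $B$.*

*Proof.* As $C$ is connected, every closed class of the chain contains all labels. From any matched pair, following the supports of the couplings gives two walks of the chain that end in the same node. So any two closed classes intersect, and there is only one. This proves uniqueness, and it shows that $z$ is a successor of every node of $A$.

Let $y\in B$, and choose $x\in A$ with the same label. We show that $y$ lies in $A$ or has a walk to $A$, by induction on the rank of $(x,y)$ in $B$. If the rank is zero, then $y=x$. Otherwise, the coupling of $(x,y)$ has mass at least $0.9$, while $P_H(x,\cdot)$ has mass at most $0.1$ outside $A$. So the support contains a pair $(x',y')$ with $x'\in A$. This pair has smaller rank, and $(y,y')$ is an edge. ∎

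Given $\lambda:U\to\mathbb R_{\ge0}$, we define the *phantom weight* of a node $x$ of $(H,b)$ by
$$e_x(H,b)=\sum_{A\ni x}\lambda(\ell x)\,b(A)\,\pi_A(x),\tag{2}$$
where $A$ ranges over the inclusion-maximal $C$-copies in $H$. We also define two measures:
$$F^{\mathrm{in}}(H,b)=PR^a\big(H,\,b+e(H,b)\big),\qquad F^{\mathrm{out}}(H,b)=PR^a(H,b)+e(H,b).$$

**Lemma 7** (Phantom Weight). *Both measures are admissible, linear, and equal to $PR^a$ on acyclic graphs. Moreover, for $v\in U$ we have $e_v(G,b)=\lambda(v)\,b(U)\,\pi_U(v)$ and $\pi_U(v)>0$.*

*Proof.* Linearity is clear from (2). Every node of a copy has a direct successor in the copy, so $e$ vanishes on acyclic graphs and at isolated nodes. This gives Baseline and the decay factor.

We next check that $e$ itself satisfies the other four free axioms. Node Deletion and Edge Multiplication change neither the copies nor their chains.

For Edge Deletion, let $H'$ be $H$ without an edge that starts at $u$. Let $x$ not be a successor of $u$ in $H$, and hence not in $H'$. Suppose that $A$ is a maximal $C$-copy in one of the two graphs and $\pi_A(x)>0$. Lemma 6 gives $u\notin A$. Only the row of $u$ differs, so $A$ is a $C$-copy in the other graph, with the same labels and chain. By Lemma 6 again, any $C$-copy $B\supseteq A$ in the other graph avoids $u$. It is therefore a copy in both graphs, and $B=A$. So the sums (2) for $x$ in $H$ and in $H'$ have the same non-zero terms.

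For Node Redirect, Lemma 5 shows that images and preimages map $C$-copies to $C$-copies. Both maps respect inclusion, and we have $A\subseteq\varphi^{-1}(\varphi A)$ and $\varphi(\varphi^{-1}\bar A)=\bar A$. Hence the maximal copies in $H$ are exactly the preimages of the maximal copies in $\bar H$. Corresponding copies have the same total weight. By (1), the image of $\pi_A$ is stationary for $\varphi A$, so it equals $\pi_{\varphi A}$. Thus $e$ is added over the two twins and preserved elsewhere.

Since $PR^a$ also satisfies these four axioms, so does $F^{\mathrm{out}}$. For $F^{\mathrm{in}}$, apply the axioms for $PR^a$ to the weights $b+e$. Only Edge Deletion needs a comment. The PageRank of $x$ depends only on the weights of $x$ and its predecessors. If $x$ is not a successor of $u$, then none of these nodes is, so their phantom weights do not change.

Finally, $G$ has no sinks, so the whole of $G$ is a core, and $V$ is a copy of it. By Lemma 4, every $C$-copy in $G$ has the identity labelling. It contains all labels, so it equals $U$. The chain on $U$ is irreducible, so $\pi_U$ is positive. ∎

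It remains to choose the core. A *rewiring* is a pair of graphs $(H,H')$ on the same nodes. Its *size* is the number of pairs $(x,y)$ with $P_H(x,y)\ne P_{H'}(x,y)$. The graphs before and after a swap form a rewiring of size at most four.

**Lemma 8** (Rewiring). *For every rewiring $(H,H')$ of size $s$ there is a set $D\subseteq V\times V$ with $|D|\le s$ and the following property. If the connected core $C$ has no arc in $D$, then $e(H,\beta)=e(H',\beta)$ for all weights $\beta$ and all $\lambda$.*

*Proof.* For each changed pair $(x,y)$, look at the graph in which its probability is larger. If both $x$ and $y$ have labels in that graph, put the pair of labels into $D$. By Lemma 4, this adds at most one pair, and the pair does not depend on $C$.

Let $A$ be a $C$-copy in $H$. No link of $A$ has smaller probability in $H'$, since its pair of labels would then be an arc of $C$ that lies in $D$. So $A$ is a $C$-copy in $H'$ with the same labels. The same argument, applied now in $H'$, shows that no link has smaller probability in $H$. By symmetry, the two graphs have the same $C$-copies, with the same labels and chains. ∎

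*Proof of Theorem 1.* Let $G$ be as in Lemma 3. Apply Lemma 8 to each swap in $\mathcal S$, and let $D$ be the union of the resulting sets. Then $|D|\le m/2000$. Take a connected core $C$ with no arc in $D$ and with node set $U$ of size at least $0.85n$. No swap in $\mathcal S$ changes its phantom weights.

For part 1, note that the values of $F^{\mathrm{in}}$ before and after any swap in $\mathcal S$ are PageRank vectors with the same weights. Since PageRank satisfies Edge Swap, $F^{\mathrm{in}}$ obeys $\mathcal S$. Let $\lambda$ be a constant $t$. By Lemma 7, the phantom weight of each node of $U$ in $(G,b)$ tends to infinity with $t$. The set $U$ meets $K$, and $a>0$, so the same holds for $F^{\mathrm{in}}_v(G,b)$ at every $v\in K$.

For part 2, use Lemma 7 to choose $\lambda$ so that $e(G,b)$ induces the desired strict order on $U$. Consider $PR^a+te$, which is $F^{\mathrm{out}}$ for $t\lambda$. It induces the same order for all large $t$. Take a swap in $\mathcal S$ whose edges start at $u$ and $w$. If these nodes have equal PageRank, then the swap preserves both $PR^a$ and $e$, so it is obeyed. Otherwise, $PR^a+te$ ties $u$ and $w$ for at most one value of $t$, and for all other values the swap is obeyed vacuously. Hence every large enough $t$ works.

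The last assertion of the theorem follows from Lemma 7. ∎

## 6 Comparison with other versions of Edge Swap

### 6.1 Stronger axioms

One may hope to shorten justifications by replacing Edge Swap with a more powerful axiom. A *rewiring rule* is a rewiring $(H,H')$ together with a set $R$ of pairs of vectors, such that $(PR^a(H,\beta),PR^a(H',\beta))\in R$ for all weights $\beta$. A measure $F$ obeys the rule if $(F(H,\beta),F(H',\beta))\in R$ for all $\beta$. The size of the rule is the size of the rewiring.

The set $R$ may depend on both graphs and on $a$ in any way, but not on the weights. A swap, asserted for all weights at once, is a rule of size at most four. So is a swap of many parallel edges at once. So is a swap under the weaker premise that $u$ and $w$ have equal ratios of centrality to out-degree.

**Theorem 9.** *Let $G$ and $K$ be as in Lemma 3, let $a\in(0,1)$, and let $b$ be positive. For any rewiring rules of total size at most $m/2000$ and any $M$, some admissible linear measure obeys the rules and has $F_v(G,b)>M$ for all $v\in K$.*

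*Proof.* Choose the core by Lemmas 8 and 3(c). On the two graphs of any of the rules, $F^{\mathrm{in}}$ is PageRank with the common weights $\beta+e(H,\beta)$. Hence it obeys the rule. A large constant $\lambda$ gives the claim, as before. ∎

Thus, on these graphs, more than $m/(2000s)$ rules of size at most $s$ are needed to justify PageRank.

### 6.2 Weaker axioms

We now allow infinitely many swaps but restrict their form. Call a graph *$r$-degenerate* if every non-empty set of nodes contains a node with at most $r$ distinct direct successors in that set. Acyclic graphs are $0$-degenerate, and planar graphs are $6$-degenerate.

**Theorem 10.** *Let $\mathcal D$ be a set of positive integers and let $r\ge0$. Assume Edge Swap only for the swaps, with starts $u$ and $w$, that meet at least one of these conditions:*

*(a) the common out-degree of $u$ and $w$ lies in $\mathcal D$;*

*(b) each of $u$ and $w$ has at most $r$ distinct direct successors;*

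*(c) the graph is $r$-degenerate.*

*Together with the other five axioms, this characterizes PageRank if and only if every positive integer divides a member of $\mathcal D$.*

*Proof.* Swaps with $u=w$ do not change the graph, so we ignore them.

Suppose that the divisibility condition holds. Take a swap between equally central nodes of out-degree $d$, and choose $k$ with $kd\in\mathcal D$. Multiply the edges of both nodes by $k$, swap the $k$ pairs of copies one at a time, and undo the multiplication. Each step preserves all centralities, so each swap meets its premise. The full Edge Swap follows, and the theorem of Wąs and Skibski applies.

Suppose instead that $q$ divides no member of $\mathcal D$. Take $G$ from Lemma 3 with $d\ge r+2$ a multiple of $q$. Let $C$ be the component $K$ with all its edges, let $\lambda=1$, and fix any $a\in(0,1)$. A node of a $C$-copy sends probability at least $1/d$ to each of $d$ labels, and hence exactly $1/d$. So its out-degree is divisible by $d$, and it has at least $d$ distinct direct successors in the copy.

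A swap preserves out-degrees and gives each node at most one new direct successor. Therefore, under (a) or (b), neither $u$ nor $w$ lies in a $C$-copy before or after the swap. Under (c), neither graph contains a $C$-copy. In all three cases the phantom weights are unchanged, so $F^{\mathrm{in}}$ obeys the swap. This measure equals $PR^a$ on acyclic graphs but not on $G$ with positive weights. Hence it is not PageRank for any decay factor. ∎

For example, the out-degrees $1!,2!,3!,\dots$ suffice, while all out-degrees not divisible by $1000$ do not. No sufficient set $\mathcal D$ is minimal, since removing one member preserves the divisibility condition.

## 7 Discussion

Positive weights are used in Theorem 1 only to ensure that $b(U)>0$. If $b(A)$ is replaced by $1$ in (2), every step of the proof remains valid except for linearity. So the bound $\sigma(G,b)>m/8000$ holds for all non-negative weights. We have not tried to optimize the constants.

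The lower bound does not rule out short justifications from axioms of another kind. Node Combination (Wąs and Skibski, 2021) rewrites all outgoing edges of two nodes in one step, so it is not a rule of bounded size. A global normalization also helps. By Appendix A, an admissible measure that obeys all swaps on unions of two paths satisfies $F\ge PR^a$ on every graph. Requiring the two measures to have the same sum then forces equality.

## 8 Conclusions

Given the other five axioms and the decay factor, one instance of Edge Swap determines PageRank on any acyclic graph. For almost all graphs with out-degree $d$, where $d_0\le d\le n/2$, the number of instances needed is $\Theta(m)$. On these graphs, the method of Wąs and Skibski, which cuts cycles edge by edge, cannot be improved by more than a constant factor. We also determined exactly to which sets of out-degrees Edge Swap can be restricted. It remains open whether the linear lower bound holds for out-degree two, and how hard it is to compute $\sigma(G,b)$.

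## Appendix A: The upper bound (Theorem 2)

We first determine what the five free axioms imply on their own.

**Lemma 11.** *For every admissible $F$ there are numbers $c_t\ge0$, with $c_0=1$ and $c_1=a$, such that $F(G,b)\ge\sum_{t\ge0}c_t\,bP_G^t$ for every weighted graph. Equality holds if $G$ is acyclic.*

*Proof.* First, $F$ respects isomorphisms. To rename a node $x$ as $x'$, add $x'$ as an out-twin of $x$ with zero weight and no incoming edges. Redirecting $x'$ into $x$ gives the original graph, and redirecting $x$ into $x'$ gives the renamed graph. Node Redirect yields the same values in both.

A *comb* consists of a path $x_0\to\dots\to x_t$ and an extra sink, to which each $x_i$ with $i<t$ has $d_i-1$ edges. Node $x_0$ has weight $\beta$, and all other weights are zero. Let $f(\beta;d_0,\dots,d_{t-1})$ be the centrality of $x_t$.

We regard walks as sequences of edges, with parallel edges distinguished, and nodes as walks of length zero. Let $G_T$ be the graph whose nodes are the walks in $G$ of length at most $T$. For each edge $g$ leaving the end of a walk $\omega$, it has an edge from $\omega$ to $\omega g$, where $\omega g$ is shortened from the front if its length exceeds $T$. Walks of length zero keep their weights, and all others have weight zero.

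We have $G_0=G$. For $T\ge1$, a walk of length $T$ is an out-twin in $G_T$ of its final segment of length $T-1$. Redirecting all walks of length $T$ into these segments gives $G_{T-1}$. Therefore $F_v(G,b)$ is the sum of the centralities in $G_T$ of the walks that end in $v$.

Let $\omega$ have length $t<T$ and visit the nodes $v_0,\dots,v_t$, whose out-degrees are $d_0,\dots,d_t$. Its predecessors in $G_T$ are its proper prefixes. Delete the outgoing edges of all nodes other than these prefixes. Add an isolated node, and redirect into it all other sinks except $\omega$. Then split the weight of the merged sink off into an isolated node, and delete that node. These steps preserve the centrality of $\omega$ and leave a comb. So this centrality is $f(b(v_0);d_0,\dots,d_{t-1})$. By non-negativity,
$$F_v(G,b)\ \ge\sum_{\omega\text{ ends in }v,\ |\omega|<T}f\big(b(v_0);d_0,\dots,d_{|\omega|-1}\big),\tag{3}$$
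with equality if $G$ has no walk of length $T$.

We apply the equality case three times.

- In a comb, the walk from $x_0$ alone accounts for the centrality of $x_t$. So the walk from $x_1$ contributes zero, which shows that $f(0;\cdot)=0$.
- Splitting $x_0$ into two out-twins shows that $f$ is additive in $\beta$. Being non-negative, it is linear in $\beta$.
- Multiplying the edges of a plain path by $d_0,\dots,d_{t-1}$ gives $f(\beta;1,\dots,1)=d_0\cdots d_{t-1}\,f(\beta;d_0,\dots,d_{t-1})$.

Hence $f(\beta;d_0,\dots,d_{t-1})=c_t\beta/(d_0\cdots d_{t-1})$ for some $c_t\ge0$. Admissibility gives $c_0=1$ and $c_1=a$. Substituting into (3) and letting $T$ grow proves the lemma. ∎

*Proof of Theorem 2.* Fix $T\ge2$. Take a path $x_0\to\dots\to x_T$ and a disjoint edge $s\to z$. Give $x_0$ weight $1$, give $s$ weight $a$, and give all other nodes weight zero. By Lemma 11, both $x_1$ and $s$ have centrality $a$. Our first swap exchanges the ends of $(x_1,x_2)$ and $(s,z)$.

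For $2\le t\le T$, node $x_t$ has centrality $c_t$ before this swap and $ac_{t-1}$ after it. So a measure that obeys it has $c_t=a^t$ for all $t\le T$. Lemma 11 now gives
$$F_v(G,b)\ge PR^a_v(G,b)-\frac{a^{T+1}\,b(V)}{1-a},$$
which proves the second claim.

For the first claim, take $T=|V|+1$, so that $F=PR^a$ on acyclic graphs with no walk longer than $T$. We cut the cycles with the auxiliary sources of Wąs and Skibski (2020, Lemmas 8 and 9).

Let $(u_1,v_1),\dots,(u_k,v_k)$ be a minimum feedback arc set of $G$. Form $H_0$ by adding to $G$ a sink $z$ of weight zero and nodes $s_1,\dots,s_k$. Node $s_i$ has weight $PR^a_{u_i}(G,b)$ and the same out-degree as $u_i$, and all its edges end in $z$. Obtain $H_i$ from $H_{i-1}$ by swapping the ends of $(u_i,v_i)$ and $(s_i,z)$. PageRank satisfies Edge Swap, so it is the same on all these graphs, and it ties each $u_i$ with $s_i$.

The graph $H_k$ is acyclic and has no walk longer than $T$, so $F=PR^a$ on $H_k$. If $F=PR^a$ on $H_i$, then the swap leading back to $H_{i-1}$ meets its premise, and obeying it gives $F=PR^a$ on $H_{i-1}$. Thus $k$ further swaps give $F=PR^a$ on $H_0$. By Locality, the same holds on $G$. ∎

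## Appendix B: Random graphs (Lemma 3)

In a uniformly random $G\in\mathcal G(n,d)$, the sets $N(u)$ of direct successors are independent uniform $d$-subsets of $V\setminus\{u\}$.

Let $Z$ be a sum of independent hypergeometric variables with $L$ draws in total, each with success fraction at most $\tau\in(0,1]$. By Hoeffding (1963, Theorems 1 and 4), for $\tau<\tau'\le1$ we have $\Pr[Z\ge\tau'L]\le\exp(-L\,\mathrm{KL}(\tau'\|\tau))$, where $\mathrm{KL}$ is the binary relative entropy. For $\tau'=\tau+1/20$, this entropy is at least $1/200$ and at least $\frac1{20}\ln(1/\tau)-\ln2$. So there is an absolute constant $\kappa>0$ such that
$$\Pr[Z\ge(\tau+1/20)L]\le(\tau/\mathrm e)^{\kappa L}.\tag{4}$$
Let $d_0=\lceil10/\kappa\rceil$, and let $n$ be large.

**Rigidity.** Fix a node $w$ and a set $Y$ of at most $d$ nodes. Apply (4) with $\tau=d/(n-1)\le0.6$. The resulting bound decreases with $d$, so
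$$\Pr\big[|N(w)\cap Y|\ge0.7d\big]\le\Big(\frac{d_0}{\mathrm e(n-1)}\Big)^{\kappa d_0}\le n^{-9}.\tag{5}$$
Taking $Y=N(u)$ for $u\neq w$, we see that (R1) fails with probability at most $n^{-7}$.

Suppose that $\theta$ violates (R2). Let $X$ be the set of nodes that it moves, and let $s=|X|\ge1$. Let $\hat\theta$ equal $\theta$ on $X$ and the identity on $V\setminus X$. There are at most $n^{2s}$ choices of $\hat\theta$. Since $\theta$ is injective, every $u\in X$ satisfies
$$|\hat\theta(N(u))\cap N(\theta u)|\ge0.8d .$$
Each pair $\{u,\theta u\}$ meets at most two other such pairs, so at least $s/3$ of them are pairwise disjoint. For a fixed $\hat\theta$, the corresponding events are independent, and each has probability at most $n^{-9}$ by (5). So (R2) fails with probability at most $\sum_{s\ge1}n^{2s}n^{-3s}=o(1)$. This proves (a).

**Density.** We claim that in almost every $G$, each set $X$ of nodes spans at most
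$$d|X|\Big(\frac{|X|}{n}+\frac1{20}\Big)\tag{6}$$
edges. There are at most $(\mathrm en/s)^s$ sets of size $s$. By (4) with $\tau=s/n$ and $L=ds$, each violates the claim with probability at most $(s/(\mathrm en))^{10s}$. The total is at most $\sum_{s=1}^n(s/(\mathrm en))^{9s}=O(1/n)$.

Every graph has a strongly connected component $K$ that no edge leaves. It spans $d|K|$ edges, so (6) gives $|K|\ge0.95n$. This proves (b).

**Cores.** Let $|D|\le m/2000$. Delete the edges in $D$, and then repeatedly delete a node that has fewer than $0.9d$ remaining outgoing edges. Suppose that at least $s=\lceil n/40\rceil$ nodes are deleted, and let $X$ consist of the first $s$. Each node of $X$ has more than $d/10$ edges that lie in $D$ or end in $X$. By (6),
$$|D|>\frac{ds}{10}-ds\Big(\frac sn+\frac1{20}\Big)=\Big(\frac1{1600}-o(1)\Big)m,$$
which is a contradiction.

So a non-empty graph remains, in which all out-degrees are at least $0.9d$. Take a strongly connected component of this graph that none of its edges leaves. It is a connected core with no arc in $D$. Its node set $U$ spans at least $0.9d|U|$ edges, so (6) gives $|U|\ge0.85n$. This proves (c). ∎
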